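\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A randomized accelerated method with nearly optimal gradient complexity for convex composite multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

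\begin{document}
\maketitle

\begin{abstract}
This paper studies how many evaluations of individual objectives are needed in convex multiobjective optimization. Each of the $m\ge2$ objectives consists of a convex part with $L$-Lipschitz gradient and a known closed proper convex part. The goal is a point that is no worse than the initial one in any objective and is weakly Pareto optimal up to $\varepsilon$. Let $E=LR/\varepsilon$, where $R$ bounds the squared distance to the relevant solutions. The accelerated proximal gradient method of Tanabe, Fukuda, and Yamashita uses $O(m\sqrt E)$ evaluations. We propose a randomized method that, given $L$ and $R$ and exact solutions of explicit convex subproblems, uses $O\bigl((mE^{1/3}+\sqrt{mE})\ln^{4/3}m\bigr)$ evaluations in expectation. When the dimension is large and $E$ exceeds an absolute constant, we prove that the first bound is optimal among deterministic methods, and that the second is optimal among randomized methods up to the factor $\ln^{4/3}m$. The upper bound also holds for minimizing the maximum of $m$ smooth convex functions. There it matches, up to the same factor, the lower bound of Carmon, Jambulapati, Jin, and Sidford, and closes a polynomial gap.
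\end{abstract}

\section{Introduction}\label{sec:intro}

In multiobjective optimization, several functions $F_1,\dots,F_m$ are to be made small at the same time. Since they usually conflict, one looks for a \emph{weakly Pareto optimal} point, that is, a point that no other point improves in every objective. Minimizing a weighted sum yields such a point, but a poor choice of weights can make some objective much worse than it was initially. Descent methods, such as the steepest descent~\cite{FS} and proximal gradient~\cite{TFY19} methods, avoid this by recomputing the weights from all the gradients at every iteration.

Tanabe, Fukuda, and Yamashita~\cite{TFY} showed that such methods can be accelerated. For convex composite objectives, their extension of FISTA~\cite{BT} finds a point $x$ with
\begin{equation}\label{eq:goal}
F_i(x)\le F_i(x^0)\quad(i=1,\dots,m)\qquad\text{and}\qquad u_0(x)\le\varepsilon
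\end{equation}
in $O(\sqrt E)$ iterations, where $E:=LR/\varepsilon$. Here $x^0$ is the initial point, $u_0$ is a merit function for weak Pareto optimality, $L$ is the Lipschitz constant of the gradients, and $R$ is a squared distance to solutions. Other accelerated schemes~\cite{Huang,SP} and lower bounds on the number of iterations~\cite{Sampaio} have followed.

The iteration count, however, hides the main cost of avoiding fixed weights. Each iteration evaluates all $m$ objectives, so the method of~\cite{TFY} computes $O(m\sqrt E)$ gradients. Incremental and amortized methods~\cite{FAMO,OT,PSMGD} were designed to reduce this factor $m$, but they do not provide~\eqref{eq:goal} at an accelerated rate. For the plain average of the objectives, the optimal randomized cost is known to be $m+\sqrt{mE}$ up to logarithms~\cite{Katyusha,WS}. Those techniques do not apply directly to~\eqref{eq:goal}, because the weights are unknown and one neglected objective is enough to violate it.

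The closest results concern the minimization of $\max_iF_i$, to which~\eqref{eq:goal} can be reduced. In the smooth case, Nesterov's minimax method~\cite[Section~2.3]{Nes04} costs $O(m\sqrt E)$ evaluations. Carmon, Jambulapati, Jin, and Sidford~\cite{CJJS21} proved a randomized lower bound that equals $\Omega(mE^{1/3}+\sqrt{mE})$ when the Lipschitz constant of the functions themselves is unrestricted. For $1$-smooth and $1$-Lipschitz functions on the unit ball, they obtained the upper bounds $\widetilde O(m\varepsilon^{-2/3}+\sqrt m\,\varepsilon^{-1})$ in~\cite{CJJS21} and $\widetilde O(m\varepsilon^{-1/3}+\varepsilon^{-2})$ in~\cite{CJJS24}, where $\widetilde O$ hides logarithms; see also~\cite{GPB} for the nonsmooth case. These improve on the deterministic cost only when $m\gg\varepsilon^{-3/2}$. To our knowledge, a polynomial gap has remained for $m=\varepsilon^{-a}$ with any $0<a<5/3$.

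Here, we close this gap and determine the cost of~\eqref{eq:goal} up to a power of $\ln m$. For $m\ge2$, $E\ge2^{18}$, and sufficiently large dimension, the numbers of evaluations are as follows, up to absolute constants.
\begin{center}
\begin{tabular}{lll}
\toprule
Methods & Upper bound & Lower bound (Theorem~\ref{thm:lower})\\
\midrule
Deterministic & $m\sqrt E$\quad\cite{TFY} & $m\sqrt E$\\
Randomized & $\bigl(m(E\ln m)^{1/3}+\sqrt{mE}\bigr)\ln m$\quad(Theorem~\ref{thm:upper}) & $mE^{1/3}+\sqrt{mE}$\\
\bottomrule
\end{tabular}
\end{center}
Thus, with a budget of $k$ passes over the objectives, the error $LR/k^2$ of~\cite{TFY} is the best that a deterministic method can guarantee. Randomization reduces it to $LR\,(1/k^3+1/(mk^2))$, up to powers of $\ln m$. The randomized upper bound is our main result. It allows a different nonsmooth term in each objective, needs no bound on the gradients, and has no factor $\ln(1/\varepsilon)$. It requires $L$ and $R$ to be known, and it does not count the work of solving the subproblems, which we assume to be solved exactly.

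As in~\cite{CJJS21}, we smooth the maximum~\cite{Nes05} and accelerate a sequence of minimizations over small balls~\cite{Ball}. Our outer iteration is a composite version, in the form of~\cite{Tseng}, of the damped acceleration in~\cite{CHJJS,CJJS24}. The new part is the method used inside a ball. Like the subproblem of~\cite{TFY}, it keeps a separate model of each objective, function values included, but it refreshes only one model at a time. The model to refresh is sampled using the multiplier of the subproblem. We show that this converges at the rate of dual coordinate ascent for a sum with \emph{fixed} weights~\cite{SDCA,ZZ}, no matter how much the multiplier changes from step to step. The estimate for a single step is of the kind used for null steps in bundle methods~\cite{DG}. The lower bounds adapt the chain constructions of~\cite{CJJS21,WS} to~\eqref{eq:goal}, which is a weaker requirement than minimizing the maximum.

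The paper is organized as follows. Section~\ref{sec:pre} fixes the notation and the oracle model. Section~\ref{sec:apg} recalls the method of~\cite{TFY} and reduces~\eqref{eq:goal} to a minimax problem. We present the randomized method in Section~\ref{sec:method} and analyze its complexity in Section~\ref{sec:rate}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

We use the Euclidean inner product and norm. Inequalities between vectors are componentwise, and $\one:=(1,\dots,1)^\top$. If $h\colon\R^n\to\R$ is convex and $\nabla h$ is $\ell$-Lipschitz continuous, then
\begin{equation}\label{eq:descent}
0\le h(z)-h(y)-\ip{\nabla h(y)}{z-y}\le\frac\ell2\norm{z-y}^2\quad\text{for all }y,z\in\R^n.
\end{equation}
If moreover $a\le h$ is an affine function with gradient $\xi$, then taking $z=y-(\nabla h(y)-\xi)/\ell$ in~\eqref{eq:descent} gives
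\begin{equation}\label{eq:minorant}
\norm{\nabla h(y)-\xi}^2\le2\ell\,[h(y)-a(y)]\quad\text{for all }y\in\R^n.
\end{equation}

Let $m\ge2$. We consider the problem
\begin{equation}\label{eq:mop}
\min_{x\in\R^n}\quad F(x):=(F_1(x),\dots,F_m(x))^\top,\qquad F_i:=f_i+g_i,
\end{equation}
where each $f_i\colon\R^n\to\R$ is convex with $L$-Lipschitz gradient and each $g_i\colon\R^n\to\R\cup\{+\infty\}$ is closed, proper, and convex. An initial point $x^0\in\dom F:=\bigcap_i\dom g_i$ is given. We write $X^*$ for the set of weakly Pareto optimal points and $\mathcal L:=\{x\mid F(x)\le F(x^0)\}$ for the initial level set. The merit function
\[
u_0(x):=\sup_{z\in\dom F}\ \min_{i=1,\dots,m}[F_i(x)-F_i(z)],\qquad x\in\dom F,
\]
is nonnegative and vanishes exactly at the weakly Pareto optimal points~\cite[Theorem~3.1]{Merit}.

An algorithm knows $m$, $n$, $x^0$, the functions $g_i$, and the parameters $L$, $R$, and $\varepsilon$. It learns about the $f_i$ only through \emph{evaluations}. An evaluation at $(i,x)$, with any $x\in\R^n$, returns $f_i(x)$ and $\nabla f_i(x)$. The queries and the output of a deterministic algorithm are functions of the previous answers. Those of a randomized algorithm are measurable functions of the previous answers and a random seed.

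Finally, for $\tau>0$ we define
\[
\sigma_\tau(u):=\tau\ln\sum_{i=1}^m\exp(u_i/\tau),
\]
with $\sigma_\tau(u)=+\infty$ if some $u_i=+\infty$. This function is convex and nondecreasing, so its composition with closed convex functions is closed and convex. On $\R^m$ it is differentiable, and the components of its gradient are positive and sum to one. It also satisfies $\sigma_\tau(u+c\one)=\sigma_\tau(u)+c$ and
\begin{equation}\label{eq:smax}
\max_iu_i\le\sigma_\tau(u)\le\max_iu_i+\tau\ln m.
\end{equation}

\begin{lemma}\label{lem:smax}
Let $u\in\R^m$, $\lambda=\nabla\sigma_\tau(u)$, and $0\le e\le\tau\one$. Then, $\sigma_\tau(u+e)-\sigma_\tau(u)\le2\ip\lambda e$.
\end{lemma}
\begin{proof}
The left-hand side equals $\tau\ln\sum_i\lambda_i\exp(e_i/\tau)$. The claim follows from $\exp(s)\le1+2s$ on $[0,1]$ and $\ln(1+s)\le s$.
\end{proof}

\section{The accelerated proximal gradient method for multiobjective optimization}\label{sec:apg}

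Let us recall the method of~\cite{TFY} with stepsize $1/L$. Given $x^{k-1}$ and an extrapolated point $y^k$, chosen as in FISTA, it computes
\begin{equation}\label{eq:apg}
x^k=\argmin_{z\in\R^n}\Bigl\{\max_i\bigl[f_i(y^k)+\ip{\nabla f_i(y^k)}{z-y^k}+g_i(z)-F_i(x^{k-1})\bigr]+\frac L2\norm{z-y^k}^2\Bigr\}.
\end{equation}
Its analysis uses the following assumption, in which we let $R>0$ be any known upper bound.

\begin{assumption}[{\cite[Assumption~3.1]{TFY}}]\label{asm}
Every $x\in\mathcal L$ admits some $x^*\in X^*$ with $F(x^*)\le F(x)$. Moreover, $\inf\{\norm{z-x^0}^2\mid F(z)=F(x^*)\}\le R$ for every $x^*\in X^*\cap\mathcal L$.
\end{assumption}

The assumption holds, for example, if $\norm{x-x^0}^2\le R$ on $\mathcal L$. Indeed, we can then take as $x^*$ a minimizer of $\sum_iF_i$ over the compact set $\{z\mid F(z)\le F(x)\}$.

\begin{theorem}[{\cite[Theorems~5.1 and~5.2]{TFY}}]\label{thm:tfy}
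Under Assumption~\ref{asm}, the iterates~\eqref{eq:apg} satisfy $F(x^k)\le F(x^0)$ and $u_0(x^k)\le2LR/(k+1)^2$ for all $k\ge1$.
\end{theorem}

One iteration takes at most $2m$ evaluations, so~\eqref{eq:goal} is reached with $O(m\sqrt E)$ evaluations when $E\ge1$. To improve on this, we fix a reference vector $r\in\R^m$ and work with
\begin{equation}\label{eq:phi}
\varphi(x):=\max_{i=1,\dots,m}[F_i(x)-r_i],\qquad\varphi^*:=\inf_{x\in\R^n}\varphi(x).
\end{equation}

\begin{lemma}\label{lem:reduce}
Suppose that Assumption~\ref{asm} holds, and let $r=F(x^0)$. Then, $\varphi$ has a minimizer $z^*$ with $\norm{z^*-x^0}^2\le R$. Moreover, every $x$ with $\varphi(x)\le\min\{\varphi(x^0),\varphi^*+\varepsilon\}$ satisfies~\eqref{eq:goal}.
\end{lemma}
\begin{proof}
We have $\varphi(x)\le\varphi(x^0)=0$ if and only if $x\in\mathcal L$. For such an $x$, the assumption gives points $z^k$ with $F(z^k)\le F(x)$ and $\limsup_k\norm{z^k-x^0}^2\le R$. By lower semicontinuity, an accumulation point $z$ satisfies $\varphi(z)\le\varphi(x)$ and $\norm{z-x^0}^2\le R$. Hence, a minimizer of $\varphi$ over this compact ball is a global minimizer.

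Next, let $x,z\in\dom F$, and let $i$ attain the maximum in $\varphi(z)$. Then $F_i(x)-F_i(z)\le\varphi(x)-\varphi(z)$. This shows that $u_0(x)\le\varphi(x)-\varphi^*$.
\end{proof}

\section{A randomized accelerated method for multiobjective optimization}\label{sec:method}

We first describe a procedure that performs a proximal step in a small ball with $O(m\ln m)$ evaluations. Its stepsize can be $m$ times larger than that of a proximal gradient step. We then build the accelerated method on it.

\subsection{The subproblem}

For $i=1,\dots,m$, let $h_i\colon\R^n\to\R$ be convex with $\ell$-Lipschitz gradient, and let $\psi_i$ be a known closed proper convex function. Let $v\in\dom\psi:=\bigcap_i\dom\psi_i$, and let $\beta,\rho,\tau>0$ satisfy
\begin{equation}\label{eq:cond}
\ell\rho^2\le2\tau\qquad\text{and}\qquad\ell\le m\beta.
\end{equation}
We want an approximate proximal step from $v$ for the function $\Psi(w):=\sigma_\tau(h(w)+\psi(w))$.

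At step $j$, we replace each $h_i$ by a model $h_i^j\le h_i$, namely the maximum of the linearizations of $h_i$ stored so far. With $\Psi_j(w):=\sigma_\tau(h^j(w)+\psi(w))$, the subproblem is
\begin{equation}\label{eq:sub}
\min_{\norm{w-v}\le\rho}\quad\Psi_j(w)+\frac\beta2\norm{w-v}^2.
\end{equation}
By strong convexity, it has a unique solution $w^j\in\dom\psi$. We denote its optimal value by $\theta_j$ and put
\begin{equation}\label{eq:lambda}
\lambda^j:=\nabla\sigma_\tau\bigl(h^j(w^j)+\psi(w^j)\bigr),\qquad G_j:=\Psi(w^j)-\Psi_j(w^j)\ge0.
\end{equation}
Since $v$ is a Slater point, there is a multiplier $\nu_j\ge0$ \cite[Theorem~28.2]{Roc} such that
\begin{equation}\label{eq:kkt}
w^j=\argmin_{w\in\R^n}\Bigl[\Psi_j(w)+\frac{\beta+\nu_j}2\norm{w-v}^2\Bigr]\qquad\text{and}\qquad\nu_j\bigl(\rho-\norm{w^j-v}\bigr)=0.
\end{equation}
Computing $w^j$, $\lambda^j$, and $\nu_j$ needs no evaluation, whereas computing $G_j$ needs $m$ of them.

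\begin{algorithm}[hbtp]
\caption{Randomized proximal step in a ball}\label{alg:inner}
\begin{algorithmic}[1]
\Require $h$, $\psi$, $v\in\dom\psi$, and $\beta,\rho,\tau>0$
\State $N\gets\lceil32m\ln(8m)\rceil$
\State $h_i^0\gets h_i(v)+\ip{\nabla h_i(v)}{\cdot-v}$ for $i=1,\dots,m$
\For{$j=0,1,2,\dots$}
\State Solve~\eqref{eq:sub} to obtain $w^j$, $\lambda^j$, and $\nu_j$
\If{$j$ is a positive multiple of $N$}
\State Compute $G_j$, and if $G_j\le\beta\rho^2/4$, \Return $(w,\gamma):=\bigl(w^j,\beta/(\beta+\nu_j)\bigr)$
\EndIf
\State Draw an index $i$ with probability $(1+m\lambda^j_i)/(2m)$
\State $h_i^{j+1}\gets\max\{h_i^j,\ h_i(w^j)+\ip{\nabla h_i(w^j)}{\cdot-w^j}\}$, and $h_l^{j+1}\gets h_l^j$ for $l\ne i$
\EndFor
\end{algorithmic}
\end{algorithm}

The next lemma is the key to our analysis. Note that it assumes no relation between $\lambda^j$ and $\lambda^{j+1}$.

\begin{lemma}\label{lem:key}
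Suppose that~\eqref{eq:cond} holds, and let $\Ex_j$ denote the expectation over the index drawn at step $j$, given the earlier ones. Then, we have
\[
\Ex_j[\theta_{j+1}]\ge\theta_j+\frac{G_j}{16m}.
\]
\end{lemma}
\begin{proof}
Write $\lambda:=\lambda^j$, $u:=h^j(w^j)+\psi(w^j)$, and $e:=h(w^j)-h^j(w^j)$. Since $h^0\le h^j\le h$, \eqref{eq:descent} and~\eqref{eq:cond} give $0\le e_i\le\ell\rho^2/2\le\tau$ for all $i$. Thus, Lemma~\ref{lem:smax} yields
\begin{equation}\label{eq:gap}
G_j\le2\ip\lambda e.
\end{equation}

Let $Z:=\{w\in\dom\psi\mid\norm{w-v}\le\rho\}$. We freeze the weights by defining
\[
Q(w):=\sigma_\tau(u)+\ip\lambda{h^j(w)+\psi(w)-u}+\frac\beta2\norm{w-v}^2\quad\text{for }w\in Z,
\]
and $Q(w):=+\infty$ otherwise. Clearly, $Q(w^j)=\theta_j$. Let us check that $w^j$ minimizes $Q$. For $w\in Z$ and $s\in[0,1]$, the point $w^j+s(w-w^j)$ is feasible for~\eqref{eq:sub}. Convexity and the monotonicity of $\sigma_\tau$ therefore give
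\[
\theta_j\le\sigma_\tau\bigl(u+s[h^j(w)+\psi(w)-u]\bigr)+\frac\beta2\bigl[(1-s)\norm{w^j-v}^2+s\norm{w-v}^2\bigr].
\]
Equality holds at $s=0$, so the derivative of the right-hand side at $s=0$ is nonnegative. This derivative is $Q(w)-Q(w^j)$.

Now, suppose that the index $i$ is drawn. Split $Q=Q_i+\lambda_ih_i^j$, where $Q_i$ is proper and $\beta$-strongly convex. Since $h_i^j$ is finite everywhere, the sum rule \cite[Theorem~23.8]{Roc} provides $\xi\in\partial h_i^j(w^j)$ with $-\lambda_i\xi\in\partial Q_i(w^j)$. Put $a(w):=h_i^j(w^j)+\ip\xi{w-w^j}$. The strong convexity of $Q_i$ shows that
\begin{equation}\label{eq:strong}
Q_i(w)+\lambda_ia(w)\ge\theta_j+\frac\beta2\norm{w-w^j}^2\quad\text{for all }w\in Z.
\end{equation}
Moreover, $a\le h_i^j\le h_i$, so~\eqref{eq:minorant} implies that $\zeta:=\nabla h_i(w^j)-\xi$ satisfies $\norm\zeta^2\le2\ell e_i$.

The new model lies above both $a$ and the new linearization. Hence, for any $s\in[0,1]$,
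\[
h_i^{j+1}(w)\ge a(w)+s\bigl[e_i+\ip\zeta{w-w^j}\bigr].
\]
Using the gradient inequality for $\sigma_\tau$ at $u$, and then~\eqref{eq:strong}, we obtain for all $w\in Z$ that
\begin{align*}
\Psi_{j+1}(w)+\frac\beta2\norm{w-v}^2
&\ge Q_i(w)+\lambda_ih_i^{j+1}(w)\\
&\ge\theta_j+\frac\beta2\norm{w-w^j}^2+s\lambda_ie_i+s\lambda_i\ip\zeta{w-w^j}\\
&\ge\theta_j+s\lambda_ie_i-\frac{s^2\lambda_i^2\norm\zeta^2}{2\beta}
\ \ge\ \theta_j+s\lambda_ie_i(1-sm\lambda_i),
\end{align*}
where the last inequality uses $\ell\le m\beta$. The choice $s=1/(2+2m\lambda_i)$ gives
\[
\theta_{j+1}-\theta_j\ge\frac{\lambda_ie_i}{4(1+m\lambda_i)}.
\]
Multiplying by the probability of $i$ and summing, we get $\Ex_j[\theta_{j+1}]-\theta_j\ge\ip\lambda e/(8m)$. The claim now follows from~\eqref{eq:gap}.
\end{proof}

\begin{proposition}\label{prop:inner}
Suppose that~\eqref{eq:cond} holds. Then, Algorithm~\ref{alg:inner} has the following properties.
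\begin{enumerate}
\item It stops with probability one, and its expected number of evaluations of the $h_i$ is at most $66m\ln(8m)$.
\item Its output $(w,\gamma)\in\dom\psi\times(0,1]$ satisfies $\gamma=1$ or $\norm{w-v}=\rho$. Moreover, for all $z\in\dom\psi$,
\begin{equation}\label{eq:three}
\Psi(w)\le\Psi(z)+\frac\beta{2\gamma}\bigl[\norm{v-z}^2-\norm{w-z}^2-\norm{w-v}^2\bigr]+\frac{\beta\rho^2}4.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i): Consider the iteration without the stopping test. Let $\theta^*$ be the optimal value of~\eqref{eq:sub} with $\Psi$ in place of $\Psi_j$. Then $\theta_j\le\theta^*\le\theta_j+G_j$ for all $j$, and $G_0\le\ell\rho^2/2\le m\beta\rho^2/2$. Lemma~\ref{lem:key} thus gives
\[
\Ex[\theta^*-\theta_j]\le\Bigl(1-\frac1{16m}\Bigr)^j\frac{m\beta\rho^2}2.
\]
Applying the lemma again, together with $\theta_{j+1}\le\theta^*$, we get
\[
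\Ex[G_j]\le16m\,\Ex[\theta^*-\theta_j]\le8m^2\beta\rho^2\exp\Bigl(-\frac j{16m}\Bigr).
\]
By Markov's inequality, the test at $j=kN$ fails with probability at most $32m^2(8m)^{-2k}\le2^{-k}$. The expected number of tests is therefore at most two, and the expected number of evaluations is at most $m+2(N+m)\le66m\ln(8m)$.

Part (ii): The alternative is the complementarity condition in~\eqref{eq:kkt}. The function minimized in~\eqref{eq:kkt} is strongly convex with modulus $\beta+\nu_j=\beta/\gamma$, so
\[
\Psi_j(w)\le\Psi_j(z)+\frac\beta{2\gamma}\bigl[\norm{v-z}^2-\norm{w-z}^2-\norm{w-v}^2\bigr].
\]
It remains to use $\Psi_j(z)\le\Psi(z)$ and $\Psi(w)\le\Psi_j(w)+\beta\rho^2/4$.
\end{proof}

\subsection{The proposed method}

We now return to the function $\varphi$ in~\eqref{eq:phi}. Algorithm~\ref{alg:stage} halves a known bound $\delta$ on $\varphi(x)-\varphi^*$, and Algorithm~\ref{alg:main} applies it repeatedly.

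\begin{algorithm}[hbtp]
\caption{Accelerated stage $\textsc{Halve}(x,v,R,\delta)$}\label{alg:stage}
\begin{algorithmic}[1]
\Require $x,v\in\dom F$ and $R,\delta>0$
\State $T\gets\bigl\lceil\max\bigl\{(4LR\ln m/\delta)^{1/3},\ (2LR/(m\delta))^{1/2}\bigr\}\bigr\rceil$
\State $\tau\gets\delta/(8\ln m)$,\quad $\rho\gets\sqrt{R/T}$,\quad $B\gets T\delta/(2R)$,\quad $t\gets T$
\While{$t<5T$}
\State Define $h_i(z):=f_i\Bigl(\dfrac{tx+z}{t+1}\Bigr)$ and $\psi_i(z):=\dfrac{tg_i(x)+g_i(z)}{t+1}-r_i$ for $i=1,\dots,m$
\State $(w,\gamma)\gets$ the output of Algorithm~\ref{alg:inner} for $h,\psi,v,\rho,\tau$, and $\beta=B/(t+1)$
\State $x\gets(tx+\gamma w)/(t+\gamma)$,\quad $v\gets w$,\quad $t\gets t+\gamma$
\EndWhile
\State\Return $x$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[hbtp]
\caption{Randomized accelerated method for multiobjective optimization}\label{alg:main}
\begin{algorithmic}[1]
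\Require $x^0\in\dom F$, $r\in\R^m$, and $L,R,\varepsilon>0$
\State $x\gets\argmin_z\bigl\{\max_i[f_i(x^0)+\ip{\nabla f_i(x^0)}{z-x^0}+g_i(z)-r_i]+(L/2)\norm{z-x^0}^2\bigr\}$
\State $\delta\gets LR/2$
\While{$\delta>\varepsilon$}
\State $x\gets\textsc{Halve}(x,x^0,R,\delta)$,\quad $\delta\gets\delta/2$
\EndWhile
\State\Return whichever of $x$ and $x^0$ has the smaller value of $\varphi$
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:alg}
\begin{enumerate}
\item In Algorithm~\ref{alg:stage} we have $\dom\psi=\dom F$, so $x$ and $v$ remain in $\dom F$. One evaluation of $h_i$ is one evaluation of $f_i$.
\item The gradient of $h_i$ is Lipschitz continuous with constant $\ell=L/(t+1)^2$. Since $t\ge T$, the definition of $T$ gives
\[
\ell\rho^2\le\frac{LR}{T^3}\le\frac\delta{4\ln m}=2\tau\qquad\text{and}\qquad\frac\ell\beta\le\frac L{TB}=\frac{2LR}{T^2\delta}\le m.
\]
Hence,~\eqref{eq:cond} holds at every call. Its two conditions produce the two terms of our complexity bound.
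\item The subproblem~\eqref{eq:sub} involves only stored linearizations and the $g_i$. It is solved once per sampled evaluation, so we make no claim that the method saves arithmetic operations.
\end{enumerate}
\end{remark}

\section{Complexity}\label{sec:rate}

This section bounds the number of evaluations of Algorithm~\ref{alg:main}. Since Proposition~\ref{prop:inner}~(ii) holds for every outcome of the sampling, the analysis of Algorithm~\ref{alg:stage} is deterministic. Let $z^*$ be a minimizer of $\varphi$. For a run of Algorithm~\ref{alg:stage}, we define
\[
S(x):=\sigma_\tau(F(x)-r),\qquad V(t,x,v):=t\,[S(x)-S(z^*)]+\frac B2\norm{v-z^*}^2.
\]
From~\eqref{eq:smax} and the choice of $\tau$, we have
\begin{equation}\label{eq:Sphi}
\varphi\le S\le\varphi+\delta/8.
\end{equation}
The following lemma shows that each iteration either increases $t$ by one or decreases $V$ by a fixed amount.

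\begin{lemma}\label{lem:potential}
Suppose that an iteration of Algorithm~\ref{alg:stage} changes $(t,x,v)$ into $(t^+,x^+,v^+)$. Then,
\[
V(t^+,x^+,v^+)-V(t,x,v)\le\begin{cases}\delta/8,&\text{if }\gamma=1,\\-\delta/8,&\text{if }\gamma<1.\end{cases}
\]
\end{lemma}
\begin{proof}
For $z\in\dom F$, the convexity of $g_i$ and $f_i$ gives, respectively, the two inequalities in
\[
F\Bigl(\frac{tx+z}{t+1}\Bigr)-r\le h(z)+\psi(z)\le\frac{tF(x)+F(z)}{t+1}-r.
\]
Put $y:=(tx+w)/(t+1)$. Since $\sigma_\tau$ is nondecreasing and convex, it follows that $S(y)\le\Psi(w)$ and $(t+1)\Psi(z^*)\le tS(x)+S(z^*)$. Multiplying~\eqref{eq:three} with $z=z^*$ by $\gamma(t+1)$, and using $\gamma\le1$, we obtain
\[
\gamma(t+1)S(y)\le\gamma tS(x)+\gamma S(z^*)+\frac B2\bigl[\norm{v-z^*}^2-\norm{w-z^*}^2-\norm{w-v}^2\bigr]+\frac{B\rho^2}4.
\]
On the other hand, $(t+\gamma)x^+=(1-\gamma)tx+\gamma(t+1)y$. The convexity of $S$ thus yields
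\[
(t+\gamma)S(x^+)\le(1-\gamma)tS(x)+\gamma(t+1)S(y).
\]
Combining the last two inequalities, we get
\[
V(t^+,x^+,v^+)-V(t,x,v)\le\frac{B\rho^2}4-\frac B2\norm{w-v}^2.
\]
The claim follows because $B\rho^2=\delta/2$, and because $\norm{w-v}=\rho$ whenever $\gamma<1$.
\end{proof}

\begin{proposition}\label{prop:stage}
Suppose that the input of Algorithm~\ref{alg:stage} satisfies $\varphi(x)-\varphi^*\le\delta$ and $\norm{v-z^*}^2\le R$. Then, the algorithm performs at most $25T$ iterations, and its output satisfies $\varphi(x)-\varphi^*\le\delta/2$. Its expected number of evaluations is at most $1650\,Tm\ln(8m)$.
\end{proposition}
\begin{proof}
By~\eqref{eq:Sphi}, the initial value of $V$ is at most $9T\delta/8+BR/2=11T\delta/8$. The variable $t$ starts at the integer $T$, and the loop runs only while $t<5T$. Hence, at most $4T$ iterations have $\gamma=1$, and $t\le6T$ throughout.

Consider any moment at which $k$ iterations with $\gamma<1$ have been completed. Lemma~\ref{lem:potential} and~\eqref{eq:Sphi} give
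\begin{equation}\label{eq:count}
t\Bigl[\varphi(x)-\varphi^*-\frac\delta8\Bigr]\le V(t,x,v)\le(15T-k)\frac\delta8.
\end{equation}
The left-hand side is at least $-6T\delta/8$, so $k\le21T$. This bounds the number of iterations by $25T$. At termination we have $t\ge5T$, and~\eqref{eq:count} yields $\varphi(x)-\varphi^*\le\delta/8+3\delta/8=\delta/2$.

Finally, by Remark~\ref{rem:alg} and Proposition~\ref{prop:inner}~(i), each iteration has expected cost at most $66m\ln(8m)$, conditionally on the preceding ones.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:upper}
Let $m\ge2$ and $E=LR/\varepsilon\ge1$. Suppose that $\varphi$ has a minimizer $z^*$ with $\norm{z^*-x^0}^2\le R$. Then, with probability one, Algorithm~\ref{alg:main} returns a point $x$ with $\varphi(x)\le\min\{\varphi(x^0),\varphi^*+\varepsilon\}$. Its expected number of evaluations is at most
\begin{equation}\label{eq:upper}
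C\bigl(m(E\ln m)^{1/3}+\sqrt{mE}\bigr)\ln m,
\end{equation}
where $C$ is an absolute constant. In particular, under Assumption~\ref{asm} and with $r=F(x^0)$, it returns a point with $F(x)\le F(x^0)$ and $u_0(x)\le\varepsilon$ at this expected cost.
\end{theorem}
\begin{proof}
By~\eqref{eq:descent}, the function minimized in the first line of Algorithm~\ref{alg:main} lies between $\varphi$ and $\varphi+(L/2)\norm{\cdot-x^0}^2$. Its minimizer therefore satisfies $\varphi(x)\le\varphi^*+LR/2$. By Proposition~\ref{prop:stage}, the inequality $\varphi(x)-\varphi^*\le\delta$ is preserved by the loop. This proves the claim about the output.

The first and last lines take at most $2m$ evaluations, including those needed for $F(x^0)$. In the successive stages, the ratio $E':=LR/\delta$ takes those of the values $2,4,8,\dots$ that are smaller than $E$. Since $4E'\ln m\ge1$, the corresponding $T$ satisfies
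\[
T\le2(4E'\ln m)^{1/3}+(2E'/m)^{1/2}.
\]
Both terms grow geometrically, so the sum of $T$ over all stages is $O\bigl((E\ln m)^{1/3}+(E/m)^{1/2}\bigr)$. Proposition~\ref{prop:stage} now gives~\eqref{eq:upper}. The last statement follows from Lemma~\ref{lem:reduce}.
\end{proof}

With $r=0$, and with every $g_i$ equal to zero or to the indicator function of a ball, Theorem~\ref{thm:upper} covers the minimization of the maximum of $m$ smooth convex functions. We close this section with two further consequences.

\begin{corollary}
\begin{enumerate}
\item Suppose that every $F_i$ is $\mu$-strongly convex for a known $\mu\in(0,L]$, and that $\varphi(x^0)-\varphi^*\le\delta$ for a known $\delta>\varepsilon$. Then, a point with $\varphi(x)\le\varphi^*+\varepsilon$ can be found with
\[
O\Bigl(\bigl(m(\kappa\ln m)^{1/3}+\sqrt{m\kappa}\bigr)\ln m\,\lceil\log_2(\delta/\varepsilon)\rceil\Bigr)
\]
evaluations in expectation, where $\kappa:=L/\mu$.
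\item Suppose that the problem of minimizing $F_1$ subject to $F_i\le0$ $(i\ge2)$ has a solution $\bar x$ with $\norm{\bar x-x^0}^2\le R$, and that $F_1(\bar x)$ lies in a known interval of length $\Gamma\ge\varepsilon$. Then, $1+\lceil\log_2(\Gamma/\varepsilon)\rceil$ runs of Algorithm~\ref{alg:main} yield a point with $F_1(x)\le F_1(\bar x)+2\varepsilon$ and $F_i(x)\le\varepsilon$ for $i\ge2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i): Since $\varphi$ is $\mu$-strongly convex, $\varphi(x)-\varphi^*\le\delta$ implies $\norm{x-z^*}^2\le2\delta/\mu$. We can thus apply Proposition~\ref{prop:stage} repeatedly to $\textsc{Halve}(x,x,2\delta/\mu,\delta)$.

Part (ii): Add the indicator function of $\{x\mid\norm{x-x^0}^2\le R\}$ to every $g_i$. Then, $\varphi$ has a minimizer in this ball for every $r=(c,0,\dots,0)^\top$. Call $c$ accepted if the output of Algorithm~\ref{alg:main} satisfies $\varphi(x)\le\varepsilon$. Every $c\ge F_1(\bar x)$ is accepted. Bisection therefore maintains an accepted upper endpoint and a lower endpoint that is at most $F_1(\bar x)$. Once they are within $\varepsilon$ of each other, the output for the upper endpoint has the required properties.
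\end{proof}

\section{Lower bounds}\label{sec:lower}

We now show that Theorems~\ref{thm:tfy} and~\ref{thm:upper} are optimal and nearly optimal in their respective classes. Lower bounds for minimizing $\varphi$ are not enough for this purpose, because a point can satisfy~\eqref{eq:goal} without nearly minimizing $\varphi$. We prove the bounds even for the relaxed requirement
\begin{equation}\label{eq:relaxed}
F(x)\le F(x^0)+\varepsilon\one\qquad\text{and}\qquad u_0(x)\le\varepsilon.
\end{equation}

All our instances have $g=0$ and $x^0=0$. The rescaling $f\mapsto(LR/4)f(2\,\cdot/\sqrt R)$ turns an instance with parameters $(1,4)$ into one with parameters $(L,R)$. It therefore suffices to treat
\begin{equation}\label{eq:normal}
L=1,\qquad R=4,\qquad\varepsilon=4/E.
\end{equation}

Let $T\ge1$ be an integer, let $q^0,\dots,q^T\in\R^n$ be orthonormal, and let $I_1,\dots,I_T\subseteq\{1,\dots,m\}$ be nonempty. Take $\omega\ge1$ such that
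\begin{equation}\label{eq:omega}
|I_1\cup\dots\cup I_T|\le\omega\min_t|I_t|,
\end{equation}
and put $a:=(T+1)^{-1/2}$, $\eta:=a/(4(T+1))$, and $b:=a/(128T\omega)$. We call the inequality $\ip{q^{t-1}-q^t}x\le\eta$ the $t$-th \emph{link}. For $k=0,\dots,T$, define
\[
C_i^k:=\bigl\{x\in\R^n\bigm|\norm x\le1,\text{ and $x$ satisfies every link $t\le k$ with }i\in I_t\bigr\}.
\]
The objectives are
\begin{equation}\label{eq:hard}
f_i(x):=\frac12\dist(x,C_i^T)^2-b\ip{q^0}x.
\end{equation}
Each $f_i$ is convex with $f_i(0)=0$. Its gradient is $x-\pi-bq^0$, where $\pi$ is the projection of $x$ onto $C_i^T$, and this gradient is $1$-Lipschitz continuous. In particular, the answer to an evaluation is determined by $x$, $\pi$, and $q^0$.

\begin{lemma}\label{lem:hard}
Suppose that~\eqref{eq:normal} holds and that $2048T^2\omega<E$. Then, the instance~\eqref{eq:hard} satisfies Assumption~\ref{asm}. Moreover, every $x$ with~\eqref{eq:relaxed} satisfies $\norm x\le2$ and $\ip{q^T}x>\eta$.
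\end{lemma}
\begin{proof}
We have $\varepsilon<1/(512T^2\omega)\le ab/2$ and $b\le1/128$. If $\norm x>2$, then
\[
f_i(x)\ge\frac12(\norm x-1)^2-b\norm x>\Bigl(\frac14-b\Bigr)\norm x>\varepsilon.
\]
Thus, $f(x)\le\varepsilon\one$ implies $\norm x\le2$. In particular, $\norm x^2\le R$ on $\mathcal L$, which gives Assumption~\ref{asm}.

Now, suppose that $f(x)\le\varepsilon\one$ and $\ip{q^T}x\le\eta$. We must show that $u_0(x)>\varepsilon$. Put $s:=\ip{q^0}x$ and $d_t:=\max\{0,\ip{q^{t-1}-q^t}x-\eta\}$. If $\pi$ is the projection of $x$ onto $C_i^T$, then $d_t\le|\ip{q^{t-1}-q^t}{x-\pi}|$ whenever $i\in I_t$. Bessel's inequality therefore gives
\[
\sum_{t:\,i\in I_t}d_t^2\le4\dist(x,C_i^T)^2\le8(bs+\varepsilon).
\]
Summing over $i\in I_1\cup\dots\cup I_T$ and using~\eqref{eq:omega}, we get $\sum_td_t^2\le8\omega(bs+\varepsilon)$. If $s>a/2$, then $\varepsilon<bs$, and the Cauchy--Schwarz inequality leads to the contradiction
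\[
s=\ip{q^T}x+\sum_{t=1}^T\ip{q^{t-1}-q^t}x\le(T+1)\eta+\sqrt{16T\omega bs}=\frac a4+\sqrt{\frac{as}8}<s.
\]
Hence, $s\le a/2$, and so $f_i(x)\ge-ab/2$ for all $i$. The point $z:=a\sum_{t=0}^Tq^t$ belongs to every $C_i^T$, so $f_i(z)=-ab$ for all $i$. We conclude that $u_0(x)\ge ab/2>\varepsilon$.
\end{proof}

The next lemma says that an evaluation reveals no new link unless it is made for an objective that owns the first unknown one.

\begin{lemma}\label{lem:hide}
Let $k<T$ and $i\notin I_{k+1}$, and let $\pi$ be the projection of a point $x$ onto $C_i^k$. If $|\ip{q^t}\pi|\le\eta/2$ for all $t>k$, then $\pi$ is also the projection of $x$ onto $C_i^T$.
\end{lemma}
\begin{proof}
The point $\pi$ satisfies every link $t\ge k+2$, and link $k+1$ does not appear in $C_i^T$. Thus, $\pi\in C_i^T\subseteq C_i^k$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds whenever $m\ge2$, $E=LR/\varepsilon\ge2^{18}$, and $n$ is sufficiently large in terms of $m$ and $E$.
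\begin{enumerate}
\item For every deterministic algorithm that makes at most $cm\sqrt E$ evaluations, there is an instance of~\eqref{eq:mop} with $g=0$, satisfying Assumption~\ref{asm}, on which the output violates~\eqref{eq:relaxed}.
\item For every randomized algorithm that makes at most $c(mE^{1/3}+\sqrt{mE})$ evaluations, there is such an instance on which the output violates~\eqref{eq:relaxed} with probability greater than $1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the normalization~\eqref{eq:normal}. In each part we choose a number $K$ and consider an algorithm with at most $K$ evaluations. By adding dummy ones, we may assume that it makes exactly $K$.

Part (i): Let $\omega:=2$, $T:=\lceil\sqrt E/64\rceil-1$, $K:=T\lfloor m/2\rfloor$, and $n\ge K+T+2$. Then $2048T^2\omega<E$, and $K\ge cm\sqrt E$ for a suitable $c$. We divide the evaluations into $T$ phases of length $\lfloor m/2\rfloor$ and construct the instance during the run, starting from any unit vector $q^0$.

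In phase $t$, we answer a query $(i,x)$ by using the projection $\pi$ of $x$ onto $C_i^{t-1}$. At the end of the phase, we let $I_t$ be the set of indices not queried in it. We also choose a unit vector $q^t$ orthogonal to $q^0,\dots,q^{t-1}$ and to all points queried so far. For $t=T$, we choose it orthogonal to the output as well. Since $|I_t|\ge m/2$, condition~\eqref{eq:omega} holds.

Let us check that the answers are correct for the resulting instance. For a query $(i,x)$ in phase $t$, let $W$ be the span of $x,q^0,\dots,q^{t-1}$. The orthogonal projection onto $W$ maps $C_i^{t-1}$ into itself and does not increase distances to $x$. Hence, $\pi\in W$, and so $\pi$ is orthogonal to $q^t,\dots,q^T$. Since $i\notin I_t$, Lemma~\ref{lem:hide} shows that the answer is correct. The output is orthogonal to $q^T$, so it violates~\eqref{eq:relaxed} by Lemma~\ref{lem:hard}.

Part (ii): Let
\[
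T^*:=\max\Bigl\{\Bigl(\frac E{2048}\Bigr)^{1/3},\Bigl(\frac E{2048m}\Bigr)^{1/2}\Bigr\},\quad T:=\lceil T^*\rceil-1,\quad\omega:=\min\{m,T\},\quad K:=\Bigl\lfloor\frac{mT}{30}\Bigr\rfloor.
\]
Since $T^*>5$, we have $T\ge5$ and $T\ge4T^*/5$. Thus, $mT/30\ge c(mE^{1/3}+\sqrt{mE})$ for a suitable $c$. Also, $T<T^*$ gives $2048T^2\omega<E$. Let $n\ge T+16(K+1)T/\eta^2$. We draw $(q^0,\dots,q^T)$ uniformly among the orthonormal systems, and independently draw $i_1,\dots,i_T$ independently and uniformly from $\{1,\dots,m\}$. With $I_t:=\{i_t\}$, condition~\eqref{eq:omega} holds.

We run the algorithm against a simulated oracle that keeps a level $k$, initially zero. On a query $(i,x)$, as long as $k<T$, the oracle compares $i$ with $i_{k+1}$. After a \emph{hit} ($i=i_{k+1}$) it increases $k$ by one and compares again, and after a \emph{miss} it stops comparing. It then answers by using the projection of $x$ onto $C_i^k$. Let $\pi^j$ be this projection and $k_j$ the level after the $j$-th query. For the output $\hat x$, we put $\pi^{K+1}:=\hat x/\max\{2,\norm{\hat x}\}$ and let $k_{K+1}$ be the final level. Note that $\norm{\pi^j}\le1$ for all $j$. We bound the probabilities of two events.

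The first event is that level $T$ is reached. Fix the seed and the vectors $q^t$. The simulated run is then determined by its string of hits and misses. If level $T$ is reached, this string determines $(i_1,\dots,i_T)$, ends with the $T$-th hit, and contains at most $K$ misses. There are $\binom{K+T}T$ such strings. For $p:=3/(2m)\le3/4$, we have $\binom{K+T}Tp^T(1-p)^K\le1$ and $(1-p)^{-1}\le\exp(2p)$. The probability of the first event is therefore at most
\[
\binom{K+T}Tm^{-T}\le\Bigl(\frac23\Bigr)^T\exp\Bigl(\frac{3K}m\Bigr)\le\Bigl(\frac23\exp(0.1)\Bigr)^T\le\Bigl(\frac34\Bigr)^5<\frac14.
\]

The second event is that $|\ip{q^t}{\pi^j}|>\eta/2$ for some $j\le K+1$ and some $t>k_j$. Fix the seed, the indices $i_1,\dots,i_T$, and a pair $(j,t)$. Until it reaches level $t$, the simulated oracle uses only $q^0,\dots,q^{t-1}$. These vectors thus determine whether $k_j<t$, and in that case they also determine $\pi^j$. Given them, $q^t$ is uniform on the unit sphere of a subspace of dimension $n-t$. By Chebyshev's inequality,
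\[
\Pr\bigl[k_j<t\text{ and }|\ip{q^t}{\pi^j}|>\eta/2\bigr]\le\frac4{\eta^2(n-T)}.
\]
Summing over the $(K+1)T$ pairs shows that the second event has probability at most $1/4$.

With probability greater than $1/2$, neither event occurs. In that case, Lemma~\ref{lem:hide} shows that every simulated answer is correct, so the simulated run coincides with the true one. Moreover, $|\ip{q^T}{\pi^{K+1}}|\le\eta/2$, so either $\norm{\hat x}>2$ or $\ip{q^T}{\hat x}\le\eta$. By Lemma~\ref{lem:hard}, $\hat x$ violates~\eqref{eq:relaxed}. Averaging over the instances, we find one on which this happens with probability greater than $1/2$.
\end{proof}

If Algorithm~\ref{alg:main} is stopped after twice the number of evaluations in~\eqref{eq:upper}, it succeeds with probability at least $1/2$ by Markov's inequality. Theorems~\ref{thm:upper} and~\ref{thm:lower}~(ii) thus bound the same quantity, and they differ by a factor $O(\ln^{4/3}m)$.

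\section{Conclusion}\label{sec:conc}

We have studied the number of individual evaluations needed to find an approximately weakly Pareto optimal point that does not worsen any objective, for convex composite problems in high dimension. For deterministic methods it is of order $m\sqrt{LR/\varepsilon}$, so the accelerated proximal gradient method of~\cite{TFY} is optimal among them. For randomized methods it is of order $m(LR/\varepsilon)^{1/3}+\sqrt{mLR/\varepsilon}$, up to a factor $\ln^{4/3}m$. The same method shows that the lower bound of~\cite{CJJS21} for the maximum of smooth convex functions is tight up to this factor.

We do not know whether the logarithmic factors are necessary. Our method also takes $L$ and $R$ as inputs and solves one subproblem per sampled evaluation, and we have not tested it numerically. A parameter-free variant with inexpensive subproblem updates, and sharp bounds when the objectives have different Lipschitz constants, are left for future work.

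\end{document}
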